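\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CONGEST}{\ensuremath{\mathsf{CONGEST}}\xspace}
\newcommand{\alg}[1]{\textsc{#1}}

\title{Distance-2 Coloring in the CONGEST Model by Parity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Halld\'orsson, Kuhn and
Maus that an $n$-node graph of maximum degree $\Delta$ can be distance-$2$
colored with $\Delta^2+1$ colors in $O(\log\Delta\cdot\log n)$ rounds of the
randomized \CONGEST model, with high probability. An uncolored node picks a
random set of colors and tries a single XOR: that of the members of the set and
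of their occurrences within two hops. The analysis consists of one counting
inequality and two short probability estimates. With one more query per attempt,
the same proof gives the $O(\log n)$ bound of Halld\'orsson, Kuhn, Maus and Nolin.
\end{abstract}

\section{Introduction}

This paper is about coloring the square of a network when only the links of the
network itself can carry messages. Two distinct nodes of a graph $G$ are
\emph{d2-neighbors} if they are adjacent or have a common neighbor, and a
\emph{d2-coloring} gives different colors to any two d2-neighbors. If $G$ has
maximum degree $\Delta$, no node has more than $\Delta^2$ d2-neighbors, so a
sequential greedy algorithm gets by with $\Delta^2+1$ colors.

We work in the \CONGEST model~\cite{Pel00}. The $n$ nodes of $G$ are processors
with distinct $O(\log n)$-bit identifiers and private random bits. They operate
in synchronous rounds, and in one round each edge carries one message of
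$O(\log n)$ bits in each direction. A bound holds \emph{with high probability}
if, for every fixed $\gamma>0$, a suitable choice of the hidden constant makes it
hold with probability at least $1-n^{-\gamma}$. We take $\Delta\ge 2$, since
otherwise one comparison of identifiers solves the problem.

Halld\'orsson, Kuhn and Maus~\cite{HKM20} showed that a d2-coloring with
$\Delta^2+1$ colors can be found in $O(\log\Delta\log n)$ rounds, with high
probability. We give a new proof of this result that takes about a page.
We first recall where the difficulty lies and how it has been handled.

\paragraph{Earlier proofs.}
For ordinary $(\Delta+1)$-coloring, it is enough that uncolored nodes repeatedly
try a random color that no neighbor holds~\cite{Lub93,Joh99}. At distance two, a
node does not know which colors these are: news about up to $\Delta^2$ nodes
would have to reach it over at most $\Delta$ edges.

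The solution in~\cite{HKM20} is structural. Nodes with sparse neighborhoods gain
spare colors by a lemma of Elkin, Pettie and Su~\cite{EPS15}. Nodes with dense
neighborhoods receive suggestions from helpers, which are selected through two
similarity graphs and reached by random queries whose congestion must be
controlled. A separate protocol lets the last uncolored nodes learn their
remaining colors. Halld\'orsson, Kuhn, Maus and Nolin~\cite{HKMN20} reached
$O(\log n)$ rounds by combining this framework with an almost-clique
decomposition. Flin, Halld\'orsson and Nolin then obtained $O(\log^6\log n)$
rounds~\cite{FHN23} and, in a more general setting, $O(\log^4\log n)$
rounds~\cite{FHN24}. These two algorithms also rest on almost-clique
decompositions and treat low degrees separately. They are faster than the
algorithms below, and we do not reprove their bounds.

\paragraph{Closest work and borrowed ideas.}
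Counting d2-neighbors with multiplicity, once for each path, is an established
device~\cite{FHN23,FHN24}. Barenboim and Goldenberg~\cite{BG24} use such counts
to find a conflict-free color by binary search, in a distance-$2$ version of
Linial's algorithm. Flin, Halld\'orsson and Nolin~\cite[Section~7]{FHN24} let
low-degree nodes sample colors without knowing which ones are free, and learn
free colors by repeatedly halving ranges of colors and counting. These are the
closest precedents that we know of in distributed coloring. A halving search of
the palette takes $\Theta(\log\Delta)$ successive queries. Our basic algorithm
does not search: its candidate color is the answer to a single query.

The sampling tool is not new. Recovering an element from the XOR of a random
subset is familiar from graph sketching~\cite{AGM12,KKM13}, and we use it in the
form of the procedure \alg{FindAny} of King, Kutten and Thorup~\cite{KKT15},
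which finds an edge leaving a tree. Lemma~\ref{L:isolate} is the isolation
argument of Valiant and Vazirani~\cite{VV86}, computed as
in~\cite[Lemma~4]{KKT15}, and the choice of level in Section~\ref{S:improved}
also comes from~\cite{KKT15}. Lemma~\ref{L:count} is a relative of the pigeonhole
argument used to find a duplicate in a stream by sampling~\cite{GR09,JST11}, with
missing items in place of duplicates. Lemma~\ref{L:progress} adapts the usual
analysis of random color trials~\cite{Lub93,Joh99}. We prove everything that we use.

\subsection{Contributions}

Our contribution is the observation that the colors which a node sees an
\emph{even} number of times are an adequate substitute for the colors which it
does not see at all. Unlike the latter, they can be sampled directly with XORs.
This yields the main theorem of~\cite{HKM20}.

\begin{theorem}[\cite{HKM20}]\label{T:main}
A d2-coloring with $\Delta^2+1$ colors of any $n$-node graph of maximum degree
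$\Delta$ can be computed in the randomized \CONGEST model within
$O(\log\Delta\log n)$ rounds, with high probability.
\end{theorem}

The algorithm repeats one five-round phase from start to finish. Its analysis
does not distinguish sparse from dense neighborhoods or small from large degrees,
and it needs no concentration inequality. Two more rounds per phase give the
stronger bound of~\cite{HKMN20}.

\begin{theorem}[\cite{HKMN20}]\label{T:log}
Theorem~\ref{T:main} remains true with $O(\log n)$ rounds in place of
$O(\log\Delta\log n)$.
\end{theorem}

Both algorithms send messages of only $O(\log\Delta)$ bits.
Sections~\ref{S:alg}--\ref{S:correct} contain the whole proof of
Theorem~\ref{T:main}, and Section~\ref{S:improved} derives Theorem~\ref{T:log}.

\section{Randomized Algorithm}

\paragraph{Notation}
We write $N(w)$ for the set of neighbors of $w$ in $G$, and
$N[w]=N(w)\cup\{w\}$. As in~\cite{HKM20}, uncolored nodes are called \emph{live}
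and the nodes know $\Delta$; Remark~\ref{R:delta} removes this assumption. The
\emph{palette} is $C=\{1,\dots,\Delta^2+1\}$. Let
$k=\lceil\log_2|C|\rceil+1=O(\log\Delta)$. We write colors as $k$-bit strings,
which all nodes identify in the same fixed way with the elements of the field
$\mathbb F_{2^k}$. The symbol $\oplus$ denotes bitwise XOR.

\subsection{Overview: The Missing Number}

If a list contains every color exactly once, except for one color that is
missing, then the XOR of the list and of the palette is the missing color. A node
can compute this XOR for the colors around it without learning them, because each
neighbor can report the XOR of its own share.

In general, several colors are missing and others are repeated. The colors that
survive the XOR are then those that occur an even number of times. More than half
of these are in fact missing: the list is shorter than the palette, so every
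repetition forces another color to be absent. It remains to single out one
survivor, which we do by restricting the XOR to a random subset of the palette.

\subsection{Algorithm Description}\label{S:alg}

Every node keeps track of the colors adopted by its neighbors. A live node $v$
\emph{tries} a color $x$ by sending it to its neighbors. A neighbor $w$ objects
if some node of $N[w]\setminus\{v\}$ holds $x$ or is also trying $x$. If nobody
objects, $v$ adopts $x$ permanently and tells its neighbors.

Initially all nodes are live. They repeat the following phase, and a node halts
at the end of the first phase after which it and all its neighbors are colored.

\begin{quote}
\textbf{Algorithm} \alg{Parity-Phase}
\begin{enumerate}
\item Each live node $v$ becomes \emph{active} with probability $1/2$. If
  active, it picks $a,b\in\mathbb F_{2^k}$ independently and uniformly. These
  define its sets $T_1\supseteq\dots\supseteq T_k$, where
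  \[ T_i=\{c\in C:\ \text{the string } ac+b \text{ starts with $i$ zeros}\}. \]
\item Each active $v$ picks a \emph{level} $j\in\{1,\dots,k\}$ uniformly at
  random.
\item Each active $v$ sends $(a,b,j)$ to its neighbors. A neighbor $w$ takes the
  nodes of $N[w]$ that hold a color in $v$'s set $T_j$, and returns the XOR of
  their colors.
\item Each active $v$ computes its \emph{candidate} $x_v$, the XOR of all the
  replies and of all the colors in $T_j$. If $x_v\in C$, then $v$ tries $x_v$.
\end{enumerate}
\end{quote}

\paragraph{Validity}
The sets $N[w]\setminus\{v\}$, for $w\in N(v)$, cover exactly the d2-neighbors of
$v$. Hence $v$ adopts the color it tries if and only if no d2-neighbor holds or
tries that color. In particular, two d2-neighbors never hold the same color.

\paragraph{Complexity}
Step~3 takes two rounds and Step~4 takes three. A query is answered on the edge
on which it arrived and is never forwarded. In each round, an edge therefore
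carries at most one message of $O(k)$ bits in each direction.

\subsection{Properties of Even Colors}\label{S:even}

Fix the partial coloring at the start of a phase, and fix a live node $v$. All
probabilities in the lemmas below refer to the random choices of this phase.

Form a list by writing down, for each $w\in N(v)$, the nodes of
$N[w]\setminus\{v\}$. It has $\sum_{w\in N(v)}\deg(w)\le\Delta^2$ entries, and
these are the d2-neighbors of $v$, possibly with repetitions. Let $m(c)$ be the
number of entries that hold color $c$. The sets of \emph{free} and of
\emph{even} colors are
\[ F=\{c\in C: m(c)=0\}\qquad\text{and}\qquad
   E=\{c\in C: m(c)\text{ is even}\}, \]
so $F\subseteq E$. If $v$ is active, a color $c\in T_j$ enters the XOR of Step~4
exactly $m(c)+1$ times, and other colors do not enter it. Thus
\begin{equation}\label{E:xor}
  x_v=\bigoplus_{c\in T_j\cap E}c .
\end{equation}

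The first lemma says that there are enough free colors to outweigh both the other
even colors and the competitors of $v$. In particular, $F$ and $E$ are nonempty.

\begin{lemma}\label{L:count}
If $v$ has $\ell$ live d2-neighbors, then $2|F|\ge|E|+\ell+1$.
\end{lemma}
\begin{proof}
At least $\ell$ entries of the list are live. Each color in $C\setminus E$ is
held by at least one entry, and each color in $E\setminus F$ by at least two.
Hence
\[ \Delta^2\ \ge\ \ell+(\Delta^2+1-|E|)+2(|E|-|F|), \]
which rearranges to the claim.
\end{proof}

The second lemma says that, at the right level, every even color has a fair
chance of being the only term in~\eqref{E:xor}. Let
$j^*=\lceil\log_2|E|\rceil+1$, and note that $1\le j^*\le k$.

\begin{lemma}\label{L:isolate}
For every $c\in E$, we have $\Pr_{a,b}[\,T_{j^*}\cap E=\{c\}\,]\ge 1/(8|E|)$.
\end{lemma}
\begin{proof}
Let $p=2^{-j^*}$, so that $1/4<p|E|\le 1/2$. For a color $c'\ne c$, the map
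$(a,b)\mapsto(ac+b,\,ac'+b)$ is a bijection of $\mathbb F_{2^k}^2$. Hence
$T_{j^*}$ contains $c$ with probability $p$, and contains both $c$ and $c'$ with
probability $p^2$. A union bound over $c'\in E\setminus\{c\}$ gives
\[ \Pr[\,T_{j^*}\cap E=\{c\}\,]\ \ge\ p-|E|p^2\ \ge\ \frac p2\ \ge\
   \frac1{8|E|}. \qedhere \]
\end{proof}

\subsection{Correctness}\label{S:correct}

We keep the notation of Section~\ref{S:even}. The replies that a node receives
are determined by its own query and by the coloring at the start of the phase.
Whether a node is active, and which candidate it gets, thus depend on its own
random choices and on nobody else's.

\begin{lemma}\label{L:progress}
Let $\alpha>0$, and suppose that
$\Pr[\,x_v=c\mid v\text{ is active}\,]\ge\alpha/|E|$ for every $c\in F$. Then $v$
becomes colored in this phase with probability at least $\alpha/4$.
\end{lemma}
\begin{proof}
Condition on the random choices of all nodes other than $v$, and let $A$ be the
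number of active d2-neighbors of $v$. At least $|F|-A$ free colors are tried by
none of them. If $v$ is active and $x_v$ is one of these colors, then $v$ becomes
colored. This has conditional probability at least
$(|F|-A)\cdot\alpha/(2|E|)$. The expectation of $A$ is $\ell/2$, so by
Lemma~\ref{L:count} the unconditional probability is at least
\[ \Bigl(|F|-\frac\ell2\Bigr)\frac{\alpha}{2|E|}\ \ge\
   \frac{|E|}2\cdot\frac{\alpha}{2|E|}\ =\ \frac\alpha4 . \qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
If $v$ is active, it picks $j=j^*$ with probability $1/k$, independently of $a$
and $b$. By~\eqref{E:xor} and Lemma~\ref{L:isolate}, we can therefore apply
Lemma~\ref{L:progress} with $\alpha=1/(8k)$. So, whatever happened in earlier
phases, each live node becomes colored in the next phase with probability at
least $1/(32k)$. After $t=\lceil 32k(\gamma+1)\ln n\rceil$ phases, the
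probability that some node is still live is at most
$n\,e^{-t/(32k)}\le n^{-\gamma}$. These phases take $5t=O(\log\Delta\log n)$
rounds.
\end{proof}

\subsection{Algorithm with Improved Choice of Level}\label{S:improved}

The factor $\log\Delta$ is the price of guessing the level. Following
\alg{FindAny}~\cite{KKT15}, a node can instead test all $k$ levels at once, using
one bit for each. We replace Step~2 by the following two-round step.

\begin{quote}
\begin{enumerate}
\item[$2'$.] Each active $v$ sends $(a,b)$ to its neighbors. A neighbor $w$
  returns $k$ bits, of which the $i$-th is the parity of the number of nodes in
  $N[w]$ that hold a color in $v$'s set $T_i$. Let $s_i$ be $|T_i|$ plus the sum
  of the $i$-th bits of all replies. Then $v$ takes for $j$ the largest $i$ for
  which $s_i$ is odd, or $j=1$ if there is none.
\end{enumerate}
\end{quote}

\begin{proof}[Proof of Theorem~\ref{T:log}]
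We have $s_i\equiv\sum_{c\in T_i}(m(c)+1)\equiv|T_i\cap E|\pmod 2$. Suppose that
$T_{j^*}\cap E=\{c\}$. Then $s_{j^*}$ is odd, so $j\ge j^*$ and $s_j$ is odd.
Hence $T_j\cap E$ is a nonempty subset of $T_{j^*}\cap E=\{c\}$, and $x_v=c$
by~\eqref{E:xor}.

A node's candidate still depends only on its own random choices and on the
coloring at the start of the phase, so Lemma~\ref{L:progress} remains valid. By
Lemma~\ref{L:isolate}, it now applies with $\alpha=1/8$. Each live node thus
becomes colored with probability at least $1/32$ in every phase. After
$\lceil 32(\gamma+1)\ln n\rceil$ phases of seven rounds each, all nodes are
colored with probability at least $1-n^{-\gamma}$.
\end{proof}

\begin{remark}\label{R:delta}
Neither algorithm uses $n$, and neither needs to know $\Delta$. In one round,
node $v$ learns $D_v=\sum_{w\in N(v)}\deg(w)\le\Delta^2$. It then uses its own
palette $C=\{1,\dots,D_v+1\}$ with the corresponding $k$, and attaches $D_v$ to
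its queries. Its list has exactly $D_v$ entries, so the proof of
Lemma~\ref{L:count} goes through with $D_v$ in place of $\Delta^2$. The rest of
the analysis is unchanged.
\end{remark}

\end{document}
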